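# The Optimal Input of the Amplitude-Constrained Vector Gaussian Channel Is a Quantized Uniform Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity-achieving input of the $N\times N$ Gaussian channel with identity channel matrix and peak constraint $A$ on the input norm lies on finitely many concentric spheres. We compare it with the uniform distribution on the ball whose entropy equals that of the optimal output. In every dimension and at every SNR, the two radial distribution functions cross at each sphere of positive radius and between any two consecutive spheres. Hence the optimal input is a radial quantization of that ball, with every sphere lying in its own cell. As a consequence, the better of two inputs, uniform in the admissible ball or uniform on its boundary, is always within one bit of capacity. Moreover, the outer sphere has probability of order $\min\{1,N/A\}$. Under an additional average power constraint with positive Lagrange multiplier, the same interlacing holds with a truncated Gaussian in place of the uniform ball.

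## I. Introduction

A peak constraint on the input norm of an additive white Gaussian noise (AWGN) channel makes the optimal amplitude discrete. This was proved for the scalar channel in [2], for the quadrature channel in [3], and in any dimension in [4]. The optimal input is therefore described by finitely many radii $\rho_i$ and probabilities $p_i$, which are generally not available in closed form.

In [1], Favano, Ferrari, Magarini, and Barletta prove that the sphere of maximum radius has positive probability, and they compute the radii and the probabilities numerically. They observe that, at high signal-to-noise ratio (SNR), the probability per unit area of the spheres looks uniform except near the boundary. We ask whether an exact statement lies behind this observation: is the optimal input uniform in some sense at every finite SNR, boundary included?

### Contribution

We show that it is. Consider the channel with identity matrix and $n$ real dimensions, subject only to the peak constraint. Let $\mathbf U$ be uniform on the centered ball that has the same differential entropy as the optimal output. Theorem 1 states that the optimal input $\mathbf X^\star$ satisfies
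$$\Pr(|\mathbf X^\star|<\rho_i)<\Pr(|\mathbf U|\le\rho_i)<\Pr(|\mathbf X^\star|\le\rho_i)$$
at every positive radius $\rho_i$, for every $n$ and every SNR. These have the form of the Chebyshev–Markov–Stieltjes inequalities for Gauss quadrature. Theorem 2 extends them to an additional average power constraint.

We draw two consequences for the channel with the peak constraint alone. Theorem 3 gives an upper bound on the capacity that exceeds an explicit achievable rate by at most one bit in total, whatever the dimension. Theorem 4 determines the probability of the outer sphere up to absolute constant factors.

### Paper Organization

Sec. II reviews related results, and Sec. III sets up the model and the optimality conditions. The interlacing is proved in Sec. IV and applied in Sec. V. Sec. VI closes with an open question. Two lemmas are proved in the Appendix.

### Notation

Vectors are in bold, $|\mathbf x|$ is the Euclidean norm, and $\angle\mathbf x=\mathbf x/|\mathbf x|$. Logarithms are natural, $\mathsf h$ is the differential entropy, and $t_+=\max\{t,0\}$. The unit ball of $\mathbb R^n$ has volume $\omega$, and $\lambda(dr)=n\omega r^{n-1}dr$ is the radial volume measure. For intervals, $S>T$ means that every point of $S$ exceeds every point of $T$. Single points count as intervals. The letters $c,c_0,c_1,c_2$ denote positive absolute constants.

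## II. Previous Works

The authors of [5] characterize the amplitudes for which one sphere is optimal, and these include all $A\le\sqrt n$. In [6], the number of spheres is bounded by counting the sign changes of the output density minus a constant. Related zero counts in [8], [9] show that, for $n\le2$, the support can change only at the origin. Capacity bounds in any dimension are given in [7].

Recent results on the probabilities concern the scalar channel. Upper bounds on the individual masses appear in [10]. Li [11] and Fan, Zou, Gao, and Wang [12] find the $A^{4/3}$ law for the support size. They also show that, as $A\to\infty$ and away from the origin and the endpoints, a mass is asymptotic to the adjacent gap divided by $2A$ (in [11], along a class of amplitudes). The closest non-asymptotic result that we know is [11, Lemma 3], which compares each scalar mass with integrals of the output density over the adjacent half-gaps. To our knowledge, Theorem 1 is new even for $n=1$.

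We borrow the sign pattern from [6] and the normalization by $e^{\mathsf h(\mathbf Y^\star)}$ from [11], [12]. The classical inequalities are in [13, Sec. 3.41]. The factorization behind Lemma 1 is the corner-cutting argument of Goodman and Micchelli [14]. The new step is to follow cumulative masses, rather than zeros, through the channel and back through two posterior kernels.

We do not use the lower bound on the number of spheres in [1, Thm. 1], which fails for large $N$. At $A^2=2N$ it grows like $\sqrt N$, whereas one sphere is optimal there by [5]. Its proof assumes that the optimal input also maximizes the information between $|\mathbf X|$ and $|\mathbf Y|$.

## III. Channel Model

For an integer $n\ge1$ and $A>0$, consider
$$\mathbf Y=\mathbf X+\mathbf W,\qquad \mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_n),\qquad |\mathbf X|\le A, \tag{1}$$
with capacity $\mathsf C$ and $\mathrm{SNR}=A^2/n$. The complex $N\times N$ system of [1] is the case $n=2N$.

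The optimal input $\mathbf X^\star$ is unique and isotropic, and its norm has a law $\mu=\sum_{i=1}^Kp_i\delta_{\rho_i}$ with $p_i>0$ and $\rho_1>\dots>\rho_K\ge0$ [2]–[5]. Moreover, $\rho_1=A$ [1, Cor. 1]. This holds for every $n$, since otherwise a small translate of $\mathbf X^\star$ would also be optimal.

An input uniform on the sphere of radius $\rho$ produces, at any point of norm $r$, the output density
$$\kappa(\rho,r)=\frac{e^{-(\rho^2+r^2)/2}}{(2\pi)^{n/2}}\sum_{l\ge0}\frac{\Gamma(n/2)}{l!\,\Gamma(l+n/2)}\Big(\frac{\rho r}{2}\Big)^{2l}. \tag{2}$$
This kernel is symmetric, and $\int\kappa(\rho,r)\lambda(dr)=1$.

It is also *strictly totally positive*: $\det[\kappa(u_i,t_j)]>0$ whenever the $u_i\ge0$ and the $t_j\ge0$ are both strictly decreasing. Indeed, the Cauchy–Binet formula expands the determinant as a positive combination of products of two generalized Vandermonde determinants. All these products are nonnegative, and the one with exponents $l=0,1,2,\dots$ is positive.

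The optimal output density is $f(r)=\sum_ip_i\kappa(\rho_i,r)$. Define the volume $V$ and the radius $R$ by
$$V=\omega R^n=e^{\mathsf h(\mathbf Y^\star)}=(2\pi e)^{n/2}e^{\mathsf C}. \tag{3}$$
We compare $\mu$ and $f$ with the reference measure $\nu$ and its output density $g$:
$$\nu=\frac{\lambda}{V},\qquad g(r)=\int\kappa(\rho,r)\,\nu(d\rho)=\frac1V,\qquad w=\log\frac fg. \tag{4}$$

Let $\imath(\rho)$ be the relative entropy of $\mathcal N(\mathbf x,\mathbf I_n)$ with respect to the law of $\mathbf Y^\star$, for $|\mathbf x|=\rho$. Set
$$\Delta(\rho)=\int\kappa(\rho,r)\,w(r)\,\lambda(dr)=\mathsf C-\imath(\rho).$$
The Karush–Kuhn–Tucker (KKT) conditions [5, Thm. 1] read
$$\Delta\ge0\ \text{ on }[0,A],\qquad \Delta(\rho_i)=0\ \text{ for all }i. \tag{5}$$

Finally, the peak constraint gives
$$-\tfrac12(r+A)^2\le\log f(r)+\tfrac n2\log(2\pi)\le-\tfrac12(r-A)_+^2. \tag{6}$$
Thus $w$ and $\Delta$ tend to $-\infty$. Since $w$ is real analytic, it has finitely many zeros.

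## IV. Interlacing of the Optimal Input

### A. Cumulative Masses under a Totally Positive Kernel

Let $\pi$ be a nonzero positive measure on $[0,\infty)$ for which $q(u)=\int\kappa(u,t)\pi(dt)$ is finite. The Markov kernel $\kappa(u,t)\pi(dt)/q(u)$ sends a finite signed measure $\sigma$ to
$$\sigma'(dt)=\left(\int\frac{\kappa(u,t)}{q(u)}\,\sigma(du)\right)\pi(dt). \tag{7}$$
For $\pi=\lambda$, this kernel is the channel from $|\mathbf X|$ to $|\mathbf Y|$. In general, it is the posterior of $|\mathbf X|$ given $|\mathbf Y|$ under the prior $\pi$.

**Lemma 1.** *Let $S_0>\dots>S_a$ and $T_0>\dots>T_b$ be partitions of $[0,\infty)$ into intervals. Assume that*

- *the restriction of $(-1)^{k+1}\sigma$ to $S_k$ is a nonzero positive measure, for $0\le k\le a$;*
- *$\pi(T_k)>0$ and $(-1)^{k+1}\sigma'(T_k)\ge0$, for $0\le k\le b$.*

*Then $b\le a$. If also $b\ge a-1$, then for $0\le k\le b$*
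$$(-1)^k\,\sigma\Big(\bigcup_{l\ge k}S_l\Big)\le(-1)^k\,\sigma'\Big(\bigcup_{l\ge k}T_l\Big). \tag{8}$$

*Proof.* See the Appendix. ∎

The first claim is the usual variation-diminishing property. The second says that, when at most one sign change is lost, the peaks of the cumulative mass fall and its troughs rise.

### B. The Optimal Input as a Quantized Ball

**Theorem 1.** *For the channel (1), with any $n\ge1$ and $A>0$, every positive radius $\rho_i$ satisfies*
$$\Pr(|\mathbf X^\star|<\rho_i)<\Big(\frac{\rho_i}{R}\Big)^n<\Pr(|\mathbf X^\star|\le\rho_i). \tag{9}$$

*Proof.* Partition the input axis into
$$I_0=(\rho_1,\infty),\qquad I_{2i-1}=\{\rho_i\},\qquad I_{2i}=(\rho_{i+1},\rho_i),$$
where the last interval is instead $I_{2K}=[0,\rho_K)$, and is dropped if $\rho_K=0$. Let $m\in\{2K-1,2K\}$ be the last index, and put $B_k=I_k\cup\dots\cup I_m$. Then $B_{2i-1}=[0,\rho_i]$ and $B_{2i}=[0,\rho_i)$, so it suffices to prove that
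$$(-1)^k(\mu-\nu)(B_k)<0,\qquad 1\le k\le m. \tag{10}$$
The case $k=m$ is immediate, since $B_m=I_m$.

Partition the output axis into intervals $J_0>\dots>J_a$ of positive length such that $(-1)^{k+1}w>0$ on $J_k$, apart from finitely many zeros. Put $z_k=\sup J_k>0$. For $L>A$, let $\nu_L$ be the restriction of $\nu$ to $[0,L]$, and let $g_L(r)=\int\kappa(\rho,r)\nu_L(d\rho)$. Then $g_L\uparrow g$ as $L\to\infty$.

*Step 1: through the channel.* Take $\pi=\lambda$ and $\sigma=\mu-\nu_L$, so that $\sigma'=(f-g_L)\lambda$. The measure $\sigma$ has the required signs on the $I_k$. Since $f-g$ has the sign of $w$, monotone convergence gives $(-1)^{k+1}\sigma'(J_k)>0$ for all $k$, once $L$ is large. Lemma 1 yields $a\le m$.

*Step 2: back through a posterior.* For $\alpha,\beta>0$, take
$$\pi=\alpha\mu+\beta\nu_L,\qquad q=\alpha f+\beta g_L,\qquad \sigma=q\,w\,\lambda .$$
The measure $\sigma$ is finite, because $q$ has Gaussian tails and $w$ grows at most quadratically. It has the required signs on the $J_k$. By (5) and (7),
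$$\sigma'=\Delta\,\pi=\beta\,\Delta\,\nu_L .$$
Use the target partition $T_0=I_0\cup I_1$ and $T_k=I_{k+1}$ for $1\le k\le m-1$. Every cell has positive $\pi$-measure, and the signs are as follows.

- For odd $k$, the cell is a gap inside $[0,A]$, so $\sigma'(T_k)\ge0$.
- For even $k\ge2$, the cell is a point, so $\sigma'(T_k)=0$.
- For large $L$, $\sigma'(T_0)=\beta\int_{\rho_1}^L\Delta\,d\nu<0$, since $\Delta\to-\infty$ and $\nu$ has infinite mass.

Lemma 1 yields $m-1\le a$.

*Step 3: cumulative masses.* We now know that $m-1\le a\le m$, so (8) applies in both steps. Fix $1\le k\le m-1$ and let $L\to\infty$. Step 1 gives
$$(-1)^k(\mu-\nu)(B_k)\le(-1)^k\int_0^{z_k}(f-g)\,d\lambda, \tag{11}$$
and Step 2 gives
$$(-1)^k\int_0^{z_k}(\alpha f+\beta g)\,w\,d\lambda\le(-1)^k\beta\int_{B_{k+1}}\Delta\,d\nu . \tag{12}$$
The inequalities $\log t\le t-1\le t\log t$, at $t=f/g$, imply
$$g\,w<f-g<f\,w\qquad\text{wherever }w\ne0. \tag{13}$$

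For even $k$, let $\beta\to0$ in (12). Together with (11) and (13), this gives
$$(\mu-\nu)(B_k)\le\int_0^{z_k}(f-g)\,d\lambda<\int_0^{z_k}fw\,d\lambda\le0 .$$
For odd $k$, let $\alpha\to0$ instead. Then
$$(\mu-\nu)(B_k)\ge\int_0^{z_k}(f-g)\,d\lambda>\int_0^{z_k}gw\,d\lambda\ge\int_{B_{k+1}}\Delta\,d\nu\ge0 .$$
This proves (10). ∎

**Corollary 1.** *Let $\mathbf U$ be uniform on the centered ball of radius $R$, so that $\mathsf h(\mathbf U)=\mathsf h(\mathbf Y^\star)$. There are thresholds*
$$R=r_1>\rho_1>r_2>\rho_2>\dots>r_K>\rho_K\ge r_{K+1}=0$$
*such that the vector equal to $\rho_i\,\angle\mathbf U$ when $r_{i+1}<|\mathbf U|\le r_i$ has the law of $\mathbf X^\star$.*

*Proof.* Take $r_i=R\,\Pr(|\mathbf X^\star|\le\rho_i)^{1/n}$ and apply (9). ∎

Any discrete amplitude can be written as a monotone function of $|\mathbf U|$. The content of the corollary is that each sphere lies in its own cell, so $\mathbf U$ is always moved to an adjacent sphere.

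Subtracting the inequalities at two radii gives, for $i<j$,
$$\sum_{i<l<j}p_l<\frac{\rho_i^n-\rho_j^n}{R^n}<\sum_{i\le l\le j}p_l .$$
Thus the probability of any block of consecutive spheres matches the volume that the block spans, up to its two end spheres. This is an exact form of the observation in [1].

### C. An Additional Average Power Constraint

Suppose that $\mathsf E|\mathbf X|^2\le\mathsf P$ is also imposed, with $\mathsf P>0$. In this subsection, $\mathsf C$ and $\mathbf X^\star$ refer to that problem. By [2]–[4], the optimal input is again isotropic on finitely many spheres. Moreover, there is a multiplier $s\ge0$ such that
$$\imath(\rho)\le\mathsf C+s\big(\rho^2-\mathsf E|\mathbf X^\star|^2\big)\quad\text{on }[0,A], \tag{14}$$
with equality at the radii. If $s=0$, the input is that of Theorem 1.

**Theorem 2.** *If $s>0$, then $s<1/2$. Moreover, (9) holds with its middle term replaced by $\Pr(|\mathbf G|\le\rho_i)$, where $\mathbf G$ has the law $\mathcal N\big(\mathbf 0,(\frac1{2s}-1)\mathbf I_n\big)$ conditioned on a suitable centered ball of radius larger than $\rho_1$.*

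*Proof.* At $\rho=0$, (14) and $\imath\ge0$ give $s\,\mathsf E|\mathbf X^\star|^2\le\mathsf C<\frac12\mathsf E|\mathbf X^\star|^2$. Hence $s<1/2$. Replace (4) by
$$g(r)=e^{-\mathsf h(\mathbf Y^\star)-s(r^2-\mathsf E|\mathbf Y^\star|^2)},\qquad \nu(d\rho)=\frac{g(0)\,e^{-s\rho^2/(1-2s)}}{(1-2s)^{n/2}}\,\lambda(d\rho).$$
A Gaussian integral shows that $g(r)=\int\kappa(\rho,r)\nu(d\rho)$. With $w=\log(f/g)$, condition (14) becomes (5). By (6), $w$ still tends to $-\infty$.

The proof of (10) then carries over, except for the sign of $\sigma'(T_0)$ in Step 2, which we now check. By (5) and (13),
$$0=\int\Delta\,d\mu=\int fw\,d\lambda>1-\int g\,d\lambda .$$
Thus $\nu$ has total mass larger than one, and
$$\int\Delta\,d\nu=\int gw\,d\lambda<1-\int g\,d\lambda<0 .$$
Since $\Delta\ge0$ on $[0,\rho_1]$, it follows that $\int_{\rho_1}^L\Delta\,d\nu<0$ for large $L$, as required.

Finally, truncate $\nu$ at the radius where its mass reaches one. This radius exceeds $\rho_1$ by (10) with $k=1$. ∎

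## V. Bounds on the Capacity and on the Outer Sphere

We return to the peak constraint alone. Let $\mathsf C_{\rm sph}$ be the mutual information of the input uniform on the sphere of radius $A$, and let
$$\mathsf C_{\rm vol}=\log\frac{\omega A^n}{(2\pi e)^{n/2}} .$$
The input uniform in the ball of radius $A$ achieves at least $\mathsf C_{\rm vol}$, since adding independent noise does not decrease entropy. By (3), the left inequality of (9) at $\rho_1=A$ reads
$$1-p_1<e^{\mathsf C_{\rm vol}-\mathsf C}. \tag{15}$$

### A. Capacity within One Bit

We first record a direct consequence of the KKT conditions. A scalar version appears in the proof of [12, Lemma 3.1].

**Lemma 2.** *We have $p_1\le e^{\mathsf C_{\rm sph}-\mathsf C}$. Moreover, for $u,\delta\ge0$,*
$$V\mu([u-\delta,u])\le\sqrt{2\pi e\,(1+\delta^2/4)}\;n\omega\,(u^2+n)^{(n-1)/2}. \tag{16}$$

*Proof.* Suppose that $p=\mu([u-\delta,u])$ is positive. Let $\mathbf X'$ be $\mathbf X^\star$ conditioned on having its norm in this interval, with output $\mathbf Y'$ and output density $f'$. Since $f\ge pf'$, (5) gives
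$$0=\mathsf E\,\Delta(|\mathbf X'|)\ge\log(Vp)-\mathsf h(\mathbf Y').$$
For $u=A$ and $\delta=0$, this is the first claim. In polar coordinates,
$$\mathsf h(\mathbf Y')=\mathsf h(|\mathbf Y'|)+\log(n\omega)+(n-1)\,\mathsf E\log|\mathbf Y'| .$$
The conditional variance of $|\mathbf Y'|$ given $\mathbf X'$ is at most one, by the Gaussian Poincaré inequality [16]. Its conditional mean is a 1-Lipschitz function of $|\mathbf X'|$. Hence $\operatorname{Var}|\mathbf Y'|\le1+\delta^2/4$. The Gaussian maximum entropy bound and Jensen's inequality, with $\mathsf E|\mathbf Y'|^2\le u^2+n$, give (16). ∎

**Theorem 3.** *For the channel (1), with any $n\ge1$ and $A>0$,*
$$\max\{\mathsf C_{\rm vol},\mathsf C_{\rm sph}\}\le\mathsf C<\log\big(e^{\mathsf C_{\rm vol}}+e^{\mathsf C_{\rm sph}}\big). \tag{17}$$
*In particular, the uniform input in the ball or the uniform input on its boundary is within one bit of capacity. Moreover,*
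$$\sqrt{A^2+n}\le R<\sqrt{A^2+n}+\sqrt{2\pi e}. \tag{18}$$

*Proof.* Both rates in the maximum are achievable. Adding (15) to $p_1\le e^{\mathsf C_{\rm sph}-\mathsf C}$ gives the upper bound in (17).

The entropy power inequality, applied to the uniform input in the ball, gives $R^2\ge A^2+2\pi e\,\omega^{-2/n}$. The uniform law on the ball of radius $\sqrt n$ has entropy at most $\mathsf h(\mathbf W)$, so $2\pi e\,\omega^{-2/n}\ge n$. This proves the lower bound in (18).

For the upper bound, (15) and (16) with $\delta=0$ give
$$R^n<A^n+\sqrt{2\pi e}\;n\,(A^2+n)^{(n-1)/2}\le\big(\sqrt{A^2+n}+\sqrt{2\pi e}\big)^n .\qquad∎$$

For small $n$, the numerical upper bound of [7] can be tighter than (17). The advantage of (17) is that its gap is guaranteed for all dimensions and SNRs at once.

### B. Probability of the Outer Sphere

To use the right inequality of (9), we need a rough bound on the gaps $I_{2i}$ defined in the proof of Theorem 1.

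**Lemma 3.** *If $\rho_i>0$, the interval $I_{2i}$ has length at most $c\,(1+n/\rho_i)$.*

*Proof.* See the Appendix. ∎

Together with (18), this shows that the quantizer of Corollary 1 moves $\mathbf U$ by at most a constant times $1+n/\min\{|\mathbf U|,A\}$.

**Theorem 4.** *Let $\theta=n/A$. For the channel (1), with any $n\ge1$ and $A>0$,*
$$0.15\min\{1,\theta\}<p_1\le\max_ip_i\le\sqrt{2\pi e}\;\theta \tag{19}$$
*and*
$$1-p_1<(1+1/\mathrm{SNR})^{-n/2}. \tag{20}$$
*Furthermore, there are absolute constants $c_0,c_1,c_2$ such that, whenever $\mathrm{SNR}\ge c_0$,*
$$c_1(\theta+\theta^2)\le\log\frac1{1-p_1}\le c_2(\theta+\theta^2). \tag{21}$$

*Proof.* By (9) and (18), $1-p_1<(A/R)^n\le(1+n/A^2)^{-n/2}$, which is (20). The upper bound in (19) follows from (16) with $\delta=0$ and from $V\ge\omega(A^2+n)^{n/2}$.

For the lower bound in (19), let $\mathbf U_A$ be uniform in the ball of radius $A$, and let $\varphi$ be the density of $\mathbf U_A+\mathbf W$ on $\mathbb R^n$. Jensen's inequality gives
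$$\frac1V\le e^{-\mathsf h(\mathbf U_A+\mathbf W)}\le\int\varphi^2=\frac{\Pr(|\mathbf U_A+\sqrt2\,\mathbf W|\le A)}{\omega A^n}.$$
The component of $\mathbf W$ along $\angle\mathbf U_A$ is a standard normal variable $Z$, independent of $\mathbf U_A$. Therefore, by (15),
$$p_1>\Pr(|\mathbf U_A+\sqrt2\,\mathbf W|>A)\ge\Pr(\sqrt2Z>1)\,\Pr(|\mathbf U_A|\ge A-1).$$
The first factor exceeds $0.239$. The second is at least $1-e^{-\theta}\ge0.632\min\{1,\theta\}$. This proves (19).

For $\mathrm{SNR}\ge1$, the lower bound in (21) follows from (19) when $\theta\le1$. When $\theta\ge1$, it follows from (20), since $\frac n2\log(1+1/\mathrm{SNR})\ge\frac{\log2}2\theta^2$.

For the upper bound, take $c_0$ large enough that $c(1+\theta)\le A/2$. This is possible because $A\ge\sqrt{c_0}$ and $\theta\le A/c_0$. By Lemma 3, we then have $K\ge2$ and $\rho_2\ge A-c(1+\theta)\ge A/2$. By (18), $R\le A+\theta/2+\sqrt{2\pi e}$. The right inequality of (9) at $\rho_2$ now gives
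$$\log\frac1{1-p_1}<n\log\frac R{\rho_2}\le\frac{2n}A(R-\rho_2)\le c_2\,\theta(1+\theta).\qquad∎$$

The single sphere stops being optimal when $A$ is of order $\sqrt n$ [5]. Theorem 4 shows that it keeps almost all the probability much longer: $p_1\to1$ whenever $A/n\to0$, while $p_1\to0$ if and only if $A/n\to\infty$. Lemma 2 and (20) also give
$$\mathsf C-\mathsf C_{\rm sph}<-\log\big(1-(1+1/\mathrm{SNR})^{-n/2}\big).$$
Hence, at any fixed SNR, the loss of constant-norm signaling is exponentially small in the dimension.

### C. Numerical Example

In (15), $\mathsf C$ can be replaced by any achievable rate. For $N=2$ and $\mathrm{SNR}=30$ dB, the rate computed in [1] is $18.224$ bits, while $\mathsf C_{\rm vol}$ is $18.046$ bits. Taking that computed rate as given, (15) and (19) yield $0.11<p_1<0.27$, without any knowledge of the inner spheres.

## VI. Conclusion

For the identity channel with a peak constraint on the norm, the optimal amplitude interlaces with that of a uniform ball in every dimension and at every SNR. The outermost of these inequalities locates the capacity within one bit and gives the order of the probability of the outer sphere. The masses of the scalar channel are known to increase outward [11, Prop. 4]. Our inequalities do not imply this, and we leave open whether $p_1>p_2>\dots>p_K$ for $n\ge2$.

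## References

[1] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "The capacity of the amplitude-constrained vector Gaussian channel," arXiv:2101.08643, 2021.

[2] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[3] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[4] B. Rassouli and B. Clerckx, "On the capacity of vector Gaussian channels with bounded inputs," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] A. Dytso, M. Al, H. V. Poor, and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

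[7] A. Thangaraj, G. Kramer, and G. Böcherer, "Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] L. Barletta and A. Dytso, "On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel," arXiv:2609.10039, 2026.

[9] A. Ugolini, "The capacity-achieving input of peak-limited Gaussian channels: Certified transition maps and second-order transitions," arXiv:2612.20881, 2026.

[10] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[11] L. Li, "Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow," arXiv:2612.10235, 2026.

[12] L. Fan, J. Zou, J. Gao, and J. Wang, "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

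[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[14] T. N. T. Goodman and C. A. Micchelli, "Corner cutting algorithms for the Bézier representation of free form curves," *Linear Algebra Appl.*, vol. 99, 1988.

[15] S. Fomin and A. Zelevinsky, "Total positivity: Tests and parametrizations," *Math. Intelligencer*, vol. 22, 2000.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

## Appendix

*Proof of Lemma 1.* Put $x_k=\sigma(S_k)$, $y_l=\sigma'(T_l)$, and
$$M_{kl}=\frac1{|x_k|}\int_{S_k}\int_{T_l}\frac{\kappa(u,t)}{q(u)}\,\pi(dt)\,|\sigma|(du).$$
Then $\mathbf y=\mathbf xM$, and the rows of $M$ sum to one. By multilinearity, each minor of $M$ is an integral of determinants $\det[\kappa(u_i,t_j)]$ at decreasing points, with respect to a nonzero positive measure. Hence all minors of $M$ are positive.

Call a vector $\mathbf v$ *alternating* if $(-1)^kv_k\le0$ for all $k$. Then $\mathbf y$ is alternating, and $\mathbf x$ is strictly alternating.

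Suppose that $b>a$. By Cramer's rule, the first $a+2$ columns of $M$ satisfy a linear relation with coefficients $(-1)^ld_l$, where $d_l>0$. Thus $\sum_{l\le a+1}(-1)^ld_ly_l=0$, which forces $y_0=\dots=y_{a+1}=0$. The first $a+1$ columns are independent, so $\mathbf x=\mathbf 0$, a contradiction. Therefore $b\le a$.

Now let $b\in\{a-1,a\}$. We must show that
$$(-1)^k\sum_{l\ge k}x_l\le(-1)^k\sum_{l\ge k}y_l,\qquad 0\le k\le b. \tag{22}$$
The map $\mathbf x\mapsto\mathbf xM$ is onto. After an arbitrarily small perturbation of $\mathbf x$, we may therefore assume that $\mathbf y$ is strictly alternating too.

If $b=a-1$, multiply the last row of $M$ by $1-\varepsilon$ and append the column $(0,\dots,0,\varepsilon)^{\mathsf T}$. The new matrix is square, stochastic, and nonsingular, and its minors are nonnegative. It sends $\mathbf x$ to a vector that is alternating for small $\varepsilon>0$ and tends to $(\mathbf y,0)$ as $\varepsilon\to0$. So it suffices to prove (22) for square matrices with these properties.

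By the Loewner–Whitney theorem [15], a nonsingular matrix with nonnegative minors is a product $M_1\cdots M_d$ of positive diagonal matrices and matrices $\mathbf I+tE_{k,k\pm1}$. Here $t\ge0$, and $E_{k,l}$ is a matrix unit. Let $\mathbf 1$ be the all-one column and put $D_j=\operatorname{diag}(M_{j+1}\cdots M_d\mathbf 1)$, so that $D_0=D_d=\mathbf I$. Replacing $M_j$ by $D_{j-1}^{-1}M_jD_j$ leaves the product unchanged and makes every factor stochastic.

Each factor then acts as $\mathbf v\mapsto\mathbf v'$, where
$$v'_k=(1-\gamma)v_k,\qquad v'_{k\pm1}=v_{k\pm1}+\gamma v_k,$$
for one index $k$, one choice of sign, and some $\gamma\in[0,1)$. The other entries are unchanged. Solving for $\mathbf v$ shows that $\mathbf v$ is alternating whenever $\mathbf v'$ is. Going backward from $\mathbf y$, all intermediate vectors are therefore alternating.

A factor changes at most one tail sum. Either $\sum_{l\ge k+1}v_l$ changes by $\gamma v_k$, or $\sum_{l\ge k}v_l$ changes by $-\gamma v_k$. Since $(-1)^kv_k\le0$, in both cases none of the quantities $(-1)^j\sum_{l\ge j}v_l$ decreases. Applying this to each factor in turn proves (22), which is (8). ∎

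*Proof of Lemma 3.* We adapt the use of Jensen's inequality in [12, Lemma 3.1], keeping track of the dimension. Let $t\ge\rho_i/2$ be the midpoint of $I_{2i}$, and put $\tau=n/t$. It suffices to show that the half-length of $I_{2i}$ is at most $257(1+\tau)$. Suppose otherwise. Then $t+1\le A$, and every radius lies in a layer $[t+j,t+j+1)$ with $j$ an integer and $|j|\ge256(1+\tau)$.

By (5) and Jensen's inequality, $V\,\mathsf Ef(|\mathbf x+\mathbf W|)\ge1$ for $|\mathbf x|\le A$. This expectation is the density of $\mathbf X^\star+\sqrt2\,\mathbf W$ at $\mathbf x$. Integrating over $t\le|\mathbf x|\le t+1$ gives
$$n\omega t^{n-1}\le V\Pr\big(t\le|\mathbf X^\star+\sqrt2\,\mathbf W|\le t+1\big). \tag{23}$$

Fix $\mathbf x$ with norm $\rho$ in one of the above layers, of index $j$. The mean of $|\mathbf x+\sqrt2\,\mathbf W|$ lies in $[\rho,\sqrt{\rho^2+2n}]$. If $j>0$, this mean exceeds $t+1$ by at least $j-1\ge j/4$. If $j<0$, it lies below $t$ by at least
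$$t-\sqrt{\rho^2+2n}\ge\frac{t^2-\rho^2-2n}{2t}\ge\frac{|j|-1}2-\tau\ge\frac{|j|}4 .$$
The norm is a $\sqrt2$-Lipschitz function of $\mathbf W$. By Gaussian concentration [16], it falls in $[t,t+1]$ with probability at most $e^{-j^2/64}$.

By (16) with $\delta=1$, the $V\mu$-measure of the layer is at most
$$5n\omega\,(t+|j|+1+\tau)^{n-1}\le5n\omega\,t^{n-1}e^{2\tau|j|}\le5n\omega\,t^{n-1}e^{j^2/128}.$$
Substituting both estimates in (23) yields $1\le5\sum_{|j|\ge256}e^{-j^2/128}$, which is false. ∎
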